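# Short Proofs of Wiehagen's Thesis for Pseudo-Semantic Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kötzing (2014) formalized Wiehagen's *Thesis in Inductive Inference* and gave two main theorems about total learners with full information. The first says that, under any pseudo-semantic restriction, learning can be done by enumeration. We prove it in full by a single recursion. The enumeration can always be the identity, and the same recursion handles iterative learners.

The second theorem derives a semantically 1-1 enumeration and a conservative learner from closure under monotone patching and almost-monotone erasing. We show that both conclusions fail under the definition of erasing printed in the conference paper. After amending one clause, which strengthens the hypothesis, we derive both from one property of prefixes. The amended theorem covers all five criteria in Kötzing's corollary to the original.

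**1998 ACM Subject Classification** I.2.6 Learning

**Keywords and phrases** Inductive Inference, Wiehagen's Thesis, Learning by Enumeration, Conservative Learning

## 1 Introduction

In Gold's model of inductive inference [3], a learner reads the values of a computable function one at a time and keeps proposing programs for it. On $1,2,4$ it may propose a program for the powers of two, and it may change its mind if the next value is $7$. The learner *Ex-learns* the function if its proposals settle on one correct program. Other learning criteria constrain the intermediate conjectures or the memory of the learner.

The most basic strategy is to move through a fixed list of programs without ever going back. Wiehagen [9] proposed that, whatever the criterion, such a strategy suffices. Kötzing [4] made this precise and gave two main theorems, both for total learners with full information.[^1]

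The first [4, Theorem 10] establishes the thesis for every *pseudo-semantic* restriction. Its proof pads conjectures with a counter found by search, lists all padded programs, and defines a refutation predicate that steers the learner through the list. The simplest related argument we know is due to Kötzing and Palenta [6, Section 3]. To keep a language learner from returning to an abandoned program, they pad each new conjecture with the data seen so far. Listing these conjectures by their data would also prove the first theorem.

In Theorem 3 we pad each new conjecture with *the previous conjecture*. The conjectures then never decrease as numbers, so no list has to be constructed. Padding is a standard tool, and the step from [6] is small. However, the recursion uses no past data, so it also proves the iterative version [4, Theorem 16], whose proof is omitted in [4].

The second main theorem [4, Theorem 13] asserts that closure under monotone patching and almost-monotone erasing yields a list of pairwise inequivalent programs and a conservative learner. We do not prove it as printed, because in that form it is false (Theorem 8). The printed definition forbids erasing at any argument whose value has been seen. The construction in [4] may erase such arguments once the conjecture has failed on the data. We amend the definition to permit this and prove the resulting statement in Theorem 6.

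The conjectures used in Theorem 6 are, up to endpoints, those of [4], where the ideas are credited to Wiehagen [9] and to Case and Kötzing [2]. What we simplify is the argument. We need no listing of the sequences that cause mind changes, no assumption that there are infinitely many of them, and no refutation predicate. A single equivalence gives injectivity, conservativeness and almost-monotonicity. For explanatory learning of languages from informants, Aschenbach, Kötzing and Seidel [1, Proposition 21] obtain conservative and strongly decisive learners after passing to a syntactically decisive normal form. We do not need that step either.

Apart from padding, the s-m-n theorem and, for the counterexample, the undecidability of the halting problem, no earlier result is used.

[^1]: All theorem numbers and definitions attributed to Kötzing refer to the conference paper [4]. We have not been able to compare them with the text of the journal version [5]. We do not treat the iterative analogue of the second theorem [4, Theorem 17].

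## 2 Mathematical Preliminaries

We write $\mathcal R$ for the set of total computable functions $\mathbb N\to\mathbb N$ and $\varphi_a$ for the partial function computed by program $a$. The symbols $\downarrow$ and $\uparrow$ mean defined and undefined. Partial functions are compared by inclusion of graphs.

A *sequence* is a function whose domain is $\mathbb N$ or some $\{0,\dots,n-1\}$. Thus two sequences are either comparable under $\subseteq$ or differ at a point where both are defined. The prefix of $g$ of length $n$ is $g[n]$. A finite sequence $\sigma$ has length $|\sigma|$, and if it is nonempty, $\sigma^-$ is $\sigma$ without its last entry.

We identify finite sequences with numbers by a computable bijection such that $\sigma\subseteq\tau$ implies $\sigma\le\tau$. For example, code $\emptyset$ by $0$, and code $\sigma$ followed by $y$ by $2^y(2\sigma+1)$.

We use two standard facts [7].

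* **S-m-n.** If $(a,x)\mapsto f_a(x)$ is partial computable, there is a 1-1 $s\in\mathcal R$ with $\varphi_{s(a)}=f_a$ for all $a$.
* **Padding.** There is a 1-1 total computable function $\mathrm{pad}$, increasing in both arguments, with $\varphi_{\mathrm{pad}(a,b)}=\varphi_a$ for all $a,b$.

In particular $\mathrm{pad}(a,b)\ge\max(a,b)$. A bounded search therefore gives $\mathrm{unpad}\in\mathcal R$ with $\mathrm{unpad}(\mathrm{pad}(a,b))=a$.

### 2.1 Learning Criteria

We work in the framework of [4]. All learners $h$ and all learnees $g$ are in $\mathcal R$. The *conjecture sequence* $p$ of $h$ on $g$ is generated in one of two ways.

* With *full information* ($\mathbf G$), $p(n)=h(g[n])$.
* In *iterative learning* ($\mathbf{It}$), $p(0)$ is a fixed initial conjecture and $p(n+1)=h(p(n),n,g(n))$.

A *restriction* is a set $\delta$ of pairs $(p,g)\in\mathcal R^2$. For $\beta\in\{\mathbf G,\mathbf{It}\}$, a learner *$\mathcal R\beta\delta$-learns* $\mathcal S\subseteq\mathcal R$ if, on each $g\in\mathcal S$, its $\beta$-conjecture sequence $p$ satisfies $(p,g)\in\delta$. Juxtaposition of restrictions denotes intersection. The following restrictions will occur.

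| Restriction | Condition on $(p,g)$ |
|---|---|
| $\mathbf{Ex}$ (explanatory) | $p$ is eventually constant, and its limit computes $g$ |
| $\mathbf{Cons}$ (consistent) | $g[n]\subseteq\varphi_{p(n)}$ for all $n$ |
| $\mathbf{Conf}$ (conformal) | if $x<n$ and $\varphi_{p(n)}(x){\downarrow}$, then $\varphi_{p(n)}(x)=g(x)$ |
| $\mathbf{Mon}$ (monotone) | if $n\le m$, then $\varphi_{p(n)}\subseteq\varphi_{p(m)}$ |
| $\mathbf{Conv}$ (conservative) | if $p(n+1)\ne p(n)$, then $g[n+1]\not\subseteq\varphi_{p(n)}$ |
| $\mathbf{SDec}$ (strongly decisive) | if $i\le j\le k$ and $\varphi_{p(i)}=\varphi_{p(k)}$, then $p(j)=p(i)$ |

## 3 Learning by Enumeration

We recall the two notions of enumeration learning from [4].

▶ **Definition 1.** A learner *learns by enumeration* if there is a 1-1 $e\in\mathcal R$ such that, on every $g\in\mathcal R$, its conjecture sequence is $e\circ r$ for some non-decreasing $r$. It *learns by semantically 1-1 enumeration* if $e$ can be chosen with $\varphi_{e(i)}\ne\varphi_{e(j)}$ for all $i\ne j$. A learning criterion *allows for* either kind of learning if every set learnable under the criterion is so learnable by a learner of that kind.

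▶ **Remark.** Learning by semantically 1-1 enumeration is strongly decisive. If $i\le j\le k$ and $\varphi_{e(r(i))}=\varphi_{e(r(k))}$, then $r(i)=r(k)$, and hence $r(j)=r(i)$.

## 4 Constructing Enumeration Learners

We begin with the first main theorem of [4]. We then amend and prove the second, and finally show that it needs amending.

▶ **Definition 2** ([4])**.** For $p\in\mathcal R$, let

$$
\begin{aligned}
\mathrm{Sem}(p)&=\{p'\in\mathcal R\mid \forall n:\varphi_{p'(n)}=\varphi_{p(n)}\},\\
\mathrm{Mc}(p)&=\{p'\in\mathcal R\mid \forall n: p(n+1)=p(n)\Rightarrow p'(n+1)=p'(n)\}.
\end{aligned}
$$

A restriction $\delta$ is *pseudo-semantic* if $(p,g)\in\delta$ and $p'\in\mathrm{Sem}(p)\cap\mathrm{Mc}(p)$ imply $(p',g)\in\delta$.

▶ **Theorem 3.** *If $\delta$ is pseudo-semantic, then $\mathcal R\mathbf G\delta$ and $\mathcal R\mathbf{It}\delta$ allow for learning by enumeration, with the identity as the enumeration.*

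**Proof.** Replace each conjecture sequence $p$ of a given learner $h$ by

$$
p'(0)=\mathrm{pad}(p(0),0),\qquad
p'(n+1)=\begin{cases}p'(n),&\text{if }p(n+1)=p(n);\\ \mathrm{pad}(p(n+1),p'(n)),&\text{otherwise.}\end{cases}
$$

Then $p'\in\mathrm{Sem}(p)\cap\mathrm{Mc}(p)$, so $\delta$ is preserved. Since $\mathrm{pad}(a,b)\ge b$, the sequence $p'$ is non-decreasing, so we can take $e=\mathrm{id}$ and $r=p'$.

A total learner of the same type as $h$ produces $p'$. For $\mathbf G$, it computes $p(0),\dots,p(n)$ from $g[n]$. For $\mathbf{It}$, it computes $p(n)=\mathrm{unpad}(p'(n))$ and then $p(n+1)=h(p(n),n,g(n))$. ◀

A semantically 1-1 enumeration requires changing what the conjectures compute. The next definition describes the permitted changes. All of it is from [4], except for (E1′) and the liberal notion based on it.

▶ **Definition 4.** Let $p,g\in\mathcal R$, let $p'\in\mathrm{Mc}(p)$, and let $A_0,A_1,\ldots\subseteq\mathbb N$ be such that $\varphi_{p'(n)}$ and $\varphi_{p(n)}$ coincide outside $A_n$ for all $n$.

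We call $p'$ a *monotone patching* of $p$ if $A_0\subseteq A_1\subseteq\cdots$ and each $\varphi_{p'(n)}$ equals $g$ on $A_n$. We call $p'$ an *erasing* of $p$ if each $\varphi_{p'(n)}$ is undefined on $A_n$. For erasings, consider these conditions.

* **(E1)** For all $n$, the set $A_n$ has no element below $n$.
* **(E1′)** For all $k\le n$ with $g[k]\subseteq\varphi_{p(n)}$, the set $A_n$ has no element below $k$.
* **(E2)** For all $n\le m$, either $A_m\subseteq A_n$ or there is $x$ with $\varphi_{p(n)}(x){\downarrow}\ne g(x)=\varphi_{p(m)}(x)$.

An erasing is *almost-monotone* if it satisfies (E1) and (E2). It is *liberal almost-monotone* if it satisfies (E1′) and (E2). A restriction $\delta$ *allows for* one of these operations if $(p,g)\in\delta$ implies $(p',g)\in\delta$ for every $p'$ obtained by it.

Condition (E1) protects all known data, while (E1′) protects it as far as the conjecture reproduces it. For $\delta\subseteq\mathbf{Cons}$ the two closure properties are the same. In general the liberal one demands more of $\delta$, but the usual examples have it.

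▶ **Example 5.** The restrictions $\mathbf{Ex}$, $\mathbf{Conf}$, $\mathbf{Cons}$ and $\mathbf{MonEx}$, and hence their intersections, allow for monotone patching and liberal almost-monotone erasing.

For $\mathbf{Ex}$, the sequence $p'$ converges because $p'\in\mathrm{Mc}(p)$. For all large $n$ we have $\varphi_{p(n)}=g$, so either operation leaves $g[n]\subseteq\varphi_{p'(n)}$. Thus the limit of $p'$ computes $g$.

For $\mathbf{Conf}$ and $\mathbf{Cons}$, neither operation creates a wrong value or destroys the inclusion $g[n]\subseteq\varphi_{p(n)}$.

For $\mathbf{MonEx}$, the functions $\varphi_{p(n)}$ form an increasing chain of subfunctions of $g$. Patching adds increasing parts of $g$. In an erasing, (E2) forces the sets $A_n$ to decrease, as there are no wrong values. In both cases the chain remains increasing.

We now prove the second main theorem of [4] with (E1′) in place of (E1). The idea is to continue the data by following the current conjecture, stopping just before the learner would change its mind.

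▶ **Theorem 6.** *Let $\delta$ allow for monotone patching and liberal almost-monotone erasing. Then every $\mathcal R\mathbf G\delta$-learnable set has an $\mathcal R\mathbf G\delta$-learner that learns by semantically 1-1 enumeration and is conservative on all of $\mathcal R$.*

**Proof.** Let $h$ be an $\mathcal R\mathbf G\delta$-learner for $\mathcal S$. Let $M$ be the decidable set consisting of $\emptyset$ and all nonempty $\sigma$ with $h(\sigma)\ne h(\sigma^-)$. Let $f_\tau$ be $\varphi_{h(\tau)}$ with its first $|\tau|$ values overwritten by $\tau$.

For $\tau\in M$, generate a sequence $\psi_\tau\subseteq f_\tau$ as follows. Start with $\tau$ and append $f_\tau(|\tau|),f_\tau(|\tau|+1),\dots$ for as long as the next value is defined and appending it does not produce a member of $M$. By construction,

$$
\rho\subseteq\psi_\tau\iff\rho\subseteq\tau\qquad\text{for all }\rho,\tau\in M.\tag{$*$}
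$$

For $\tau\notin M$, let $\psi_\tau$ be the one-point function $\{(1,\tau)\}$.

By s-m-n, choose 1-1 $s,e\in\mathcal R$ with $\varphi_{s(\tau)}=f_\tau$ and $\varphi_{e(\tau)}=\psi_\tau$. On input $g[n]$ the new learner outputs $p'(n)=e(\tau_n)$, where $\tau_n$ is the longest prefix of $g[n]$ in $M$.

*Enumeration.* The $\tau_n$ form a chain of prefixes, so they are non-decreasing as numbers. If $\rho,\tau\in M$ and $\psi_\rho=\psi_\tau$, then $(*)$ gives $\rho\subseteq\tau\subseteq\rho$. The remaining $\psi_\tau$ are pairwise distinct and are not sequences. Hence $e$ is semantically 1-1.

*Conservativeness.* If $p'(n+1)\ne p'(n)$, then $g[n+1]\in M$. By $(*)$, $g[n+1]\not\subseteq\psi_{\tau_n}$.

*The restriction $\delta$.* Let $g\in\mathcal S$, $p(n)=h(g[n])=h(\tau_n)$ and $q(n)=s(\tau_n)$. Each of $p$, $q$ and $p'$ changes exactly when $\tau_n$ does. Thus $q$ is a monotone patching of $p$ on the sets $\mathrm{dom}(\tau_n)$, and $(q,g)\in\delta$. Moreover, $p'$ is an erasing of $q$ on the sets $A_n=\mathbb N\setminus\mathrm{dom}(\psi_{\tau_n})$.

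For (E1′), let $k\le n$ and $g[k]\subseteq f_{\tau_n}$. No prefix of $g[k]$ longer than $\tau_n$ lies in $M$, so $g[k]\subseteq\psi_{\tau_n}$.

For (E2), let $n\le m$. If $\tau_m=\tau_n$, then $A_m=A_n$. Otherwise $\tau_m\not\subseteq\psi_{\tau_n}$ by $(*)$, which leaves two possibilities. Either $\psi_{\tau_n}\subseteq\tau_m\subseteq\psi_{\tau_m}$, and then $A_m\subseteq A_n$. Or $\psi_{\tau_n}$ and $\tau_m$ differ at some $x$ where both are defined, and then $f_{\tau_n}(x){\downarrow}\ne g(x)=f_{\tau_m}(x)$.

Hence $(p',g)\in\delta$. ◀

▶ **Remark.** The sets $A_n$ in this proof are disjoint from $\mathrm{dom}(\tau_n)$. The same proof therefore works if one instead amends (E1) to protect only the data seen up to the latest mind change.

Example 5, Theorem 6 and the remark in Section 3 give [4, Corollary 14] unchanged. The decisiveness of explanatory function learning goes back to Schäfer-Richter [8].

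▶ **Corollary 7.** *Let $\delta$ be one of $\mathbf{Ex}$, $\mathbf{ConfEx}$, $\mathbf{ConsEx}$, $\mathbf{MonEx}$ and $\mathbf{ConsMonEx}$. Every $\mathcal R\mathbf G\delta$-learnable set has an $\mathcal R\mathbf G\delta$-learner that is both strongly decisive and conservative.*

Finally, we show that each conclusion of [4, Theorem 13] fails under the printed condition (E1). Nothing above depends on this result.

▶ **Theorem 8.** *There are a restriction $\delta\subseteq\mathbf{Ex}$ allowing for monotone patching and almost-monotone erasing, and an $\mathcal R\mathbf G\delta$-learnable set $\mathcal S$, such that no $\mathcal R\mathbf G\delta$-learner for $\mathcal S$ learns by semantically 1-1 enumeration, and none is conservative on $\mathcal S$.*

**Proof.** We write sequences as words. Let $g_i=i0^\infty$ and

$$\mathcal S=\{g_i\mid i\in\mathbb N\}\cup\{i1^k2^\infty\mid i,k\in\mathbb N\}.$$

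Define $u_i\in\mathcal R$ by $u_i[2]=g_i[2]$ and, for $x\ge2$, by $u_i(x)=1$ if $\varphi_i(i)$ halts within $x$ steps and $u_i(x)=0$ otherwise. Then $u_i=g_i$ iff $\varphi_i(i){\uparrow}$.

By s-m-n there is a learner $h\in\mathcal R$ with the following outputs, for all $i,k\ge0$ and $j\ge1$:

* on $i1^k$, a program for $u_i$ depending only on $i$;
* on $i0^j$, a program for $g_i$ depending only on $i$;
* on $i1^k2^j$, a program for $i1^k2^\infty$ depending only on $i$ and $k$;
* on all other inputs, $0$.

Let $\delta$ consist of those $(p,g)\in\mathbf{Ex}$ such that, with $q(n)=h(g[n])$, we have $p\in\mathrm{Mc}(q)$ and, for all $n$ and $x$,

$$
\varphi_{p(n)}(x)=\varphi_{q(n)}(x)\quad\text{or}\quad\varphi_{p(n)}(x)=g(x)\quad\text{or}\quad\big(x\ge n\text{ and }\varphi_{p(n)}(x){\uparrow}\big).\tag{$**$}
$$

In the first alternative both sides may be undefined.

Monotone patching and almost-monotone erasing preserve $(**)$ and membership in $\mathrm{Mc}(q)$. They preserve $\mathbf{Ex}$ by Example 5, since (E1) implies (E1′). Thus $\delta$ has both closure properties. Also $h$ Ex-learns $\mathcal S$, and therefore $\mathcal R\mathbf G\delta$-learns it.

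Let $h'$ be any $\mathcal R\mathbf G\delta$-learner for $\mathcal S$, and put $a_i=h'(g_i[1])$ and $b_i=h'(g_i[2])$. On $g_i$ the conjectures of $h$ are constant from time $2$ on. So are those of $h'$, and hence $\varphi_{b_i}=g_i$.

We claim that $\varphi_{a_i}=u_i$. At argument $0$ this follows from $(**)$ for $g_i$ with $n=1$. Let $x\ge1$. On $i1^x2^\infty$ the conjectures of $h$ are constant from time $1$ to time $x+1$, so $h'$ still outputs $a_i$ at time $x+1$. By $(**)$, the value $\varphi_{a_i}(x)$ is defined and lies in $\{u_i(x),1\}$. By $(**)$ for $g_i$ with $n=1$, it also lies in $\{u_i(x),0\}$. It therefore equals $u_i(x)$, which proves the claim.

If $h'$ learns by semantically 1-1 enumeration, then

$$a_i=b_i\iff u_i=g_i\iff\varphi_i(i){\uparrow},$$

and this decides the halting problem. If $h'$ is conservative on $\mathcal S$, then $g_i[2]\subseteq u_i$ forces $a_i=b_i$ for every $i$. This is impossible when $\varphi_i(i){\downarrow}$. ◀
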